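\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ints}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Power and the Limits of Processor Allocation\\ for Optimistic Parallelization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimistic runtime launches some randomly chosen tasks at each step and rolls
back those that conflict. Versaci and Pingali modeled this process with a
conflict graph, asked how many tasks to launch when the graph is unknown, and
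proposed a feedback heuristic. We study how close any controller can come to an
allocation chosen with knowledge of the graph.

Our main result is negative. For every $\eps>0$, all large $n$ and every
controller, there is a static conflict graph on $n$ tasks on which a fixed number
$m\ge n/\mathrm{polylog}\,n$ of processors gives speedup $(1-o(1))m$, while the
controller needs $\Omega(n^{1-\eps})$ expected steps, however much work it wastes.
On the positive side, if some allocation executes a static graph in $T$ steps with
$A$ aborts in expectation, then a damped form of one of Versaci and Pingali's
recurrences takes $O(T\log n+A)$ expected steps. By the main result, no controller
can replace $A$ with $A^{1-\eps}$. The same recurrence tracks a target conflict
ratio on adversarially changing graphs, provided that each commit alters a bounded
number of nodes and that the work-set exceeds the number of processors by a large
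constant factor. Finally, for ordered tasks with static conflicts, a controller
that is given a work budget comes within a constant factor of the best time for
that budget, exceeding the budget by at most a logarithmic factor.
\end{abstract}

\noindent{\bf Keywords}: Optimistic parallelization, Processor allocation,
Conflict graphs, Competitive analysis, Scheduling anomalies, Random greedy
independent sets.

\section{Introduction}

In an irregular program the conflicts between tasks depend on the data and become
known only at run time. Systems such as Galois~\cite{Tao} therefore run tasks
speculatively and undo those that collide. They must decide how many tasks to run
at once. Too few leave parallelism unused, and too many waste work.

Versaci and Pingali~\cite{VP} turned this \emph{processor allocation problem} into
a question about graphs. In their model a step launches $m$ random nodes of a
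conflict graph, and a greedy independent set among them commits. They extended
Tur\'an's theorem to bound the fraction of aborts in one step, and designed a
controller that steers this fraction toward a target. The controller is supported
by simulations, under the hypothesis that the graph changes slowly. It was left
open whether this controller, or any other, performs well over a whole execution.
They also asked for a treatment of ordered algorithms.

For tasks with precedence constraints and no aborts, feedback is known to give
provably good allocations~\cite{Agrawal}, and adding processors to a list
scheduler can at worst double the running time~\cite{Graham}. Larger anomalies
occur in branch-and-bound, where the set of tasks depends on the
schedule~\cite{LaiSahni}. For conflicting tasks, contention managers have been
compared with optimal offline schedules~\cite{Attiya,Sharma}, and Ku\v{c}era
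showed that random-order greedy coloring can be very far from
optimal~\cite{Kucera}. In those comparisons the optimum chooses \emph{which} tasks
run together. In processor allocation both sides use the same random scheduler and
choose only \emph{how many}, so a graph that is merely hard for the greedy rule is
hard for both. We make the following contributions.

\begin{itemize}
\item We prove a tracking guarantee for a damped form of Recurrence~A
  of~\cite{VP}, for every program in which a commit alters a bounded number of
  nodes. On a static graph this controller takes $O(T\log n+A)$ expected steps
  whenever some allocation takes $T$ steps with $A$ aborts in expectation
  (Section~\ref{sec:track}).
\item We prove that \emph{no controller is $n^{1-\eps}$-competitive with the best
  fixed number of processors}. This holds on static graphs, with no limit on the
  controller's waste, and against a fixed allocation that wastes almost nothing.
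  Sequential execution is trivially $n$-competitive, so the exponent is optimal
  (Section~\ref{sec:lower}).
\item For ordered tasks with static conflicts we prove an inequality in the style
  of Brent~\cite{Brent}, which compares a fixed allocation with every variable
  one, and we derive a competitive controller from it (Section~\ref{sec:ordered}).
\end{itemize}

\section{Modeling Speculative Execution}
\label{sec:model}

We use the model of~\cite{VP}. At step $t$ the pending tasks are the $n_t$ nodes
of a graph $G_t$, whose edges are conflicts. A number $m_t\in\{1,\dots,n_t\}$ is
chosen, and then a uniformly random permutation of all pending nodes is drawn. Its
first $m_t$ nodes are \emph{launched}. A launched node \emph{commits} unless an
earlier neighbor has committed, in which case it \emph{aborts} and stays pending.
We write $c_t\ge1$ for the number of commits and $k_t=m_t-c_t$ for the number of
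aborts. The \emph{first node} of a set is its earliest pending node in the
permutation, launched or not. The relative orders inside disjoint sets are
independent of each other and of the positions of the nodes outside those sets.

A graph is \emph{static} if $G_{t+1}$ is $G_t$ without the committed nodes. A
program is \emph{$b$-local}, for $b\ge1$, if $G_{t+1}$ arises from $G_t$ by at
most $bc_t$ insertions and deletions of nodes, including the deletion of the
committed ones. Inserted nodes may have arbitrary edges, so rewiring a node costs
two changes. The changes may depend on the whole history. A static graph is
$1$-local.

For a graph $G$ with $n$ nodes, let $\bar k_G(m)$ be the expected number of aborts
when $m$ nodes are launched. We extend $\bar k_G$ to $[0,n]$ by linear
interpolation and call $\bar r_G(y)=\bar k_G(y)/y$ the \emph{conflict ratio}. Its
monotonicity is proved in~\cite{VP}, and the same argument gives slightly more.

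\begin{proposition}\label{prop:mono}
The ratio $\bar r_G(y)$ is non-decreasing and $1$-Lipschitz as a function of
$\ln y$. The probability that a given node commits when $m$ nodes are launched is
at least $m/n$ times the probability that it commits when all are launched.
\end{proposition}
\begin{proof}
A node launched in position $i$ commits exactly when it has no neighbor in the
greedy set built from the first $i-1$ other nodes. The probability of this is
non-increasing in $i$, which gives the second claim. It also shows that $\bar k_G$
is convex with slopes in $[0,1]$. As $\bar k_G(0)=0$, we get
$y\bar r_G'(y)=\bar k_G'(y)-\bar r_G(y)\in[0,1]$ at non-integer $y$.
\end{proof}

Let $g(G)$ be the expected number of commits when all nodes are launched.
Censor-Hillel, Haramaty and Karnin~\cite[Thm.~1]{CHK} proved that deleting a node
changes the random greedy independent set by at most one node in expectation
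(see~\cite[Lemma~3]{Shaikh} for a short proof). Hence, for every $G$ and $v$,
\begin{equation}\label{eq:chk}
|g(G)-g(G-v)|\le1 .
\end{equation}

\begin{proposition}\label{prop:stable}
If $G$ has $n$ nodes and $0<y\le n-1$, then
$|\bar r_G(y)-\bar r_{G-v}(y)|\le2/n$.
\end{proposition}
\begin{proof}
A uniform set of $m\le n-1$ nodes contains $v$ with probability $m/n$. When it
does, replace $v$ by a uniform node outside the set. The result is a uniform
$m$-set of $G-v$, so $|\bar k_G(m)-\bar k_{G-v}(m)|\le2m/n$ by~\eqref{eq:chk}.
Interpolation preserves this bound.
\end{proof}

\subsection{Control Goals}

An \emph{allocation} is any rule, possibly randomized, that chooses $m_t$ before
the permutation of step $t$ is drawn. It may know the graph. The \emph{constant
allocation} $m$ uses $m_t=\min(m,n_t)$. A \emph{controller} is an allocation that
is not shown the edges. It sees the pending nodes and, for all past steps, the
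launched nodes, their order, and which of them committed.

The goal set in~\cite{VP} is local: keep the conflict ratio near a given
$\rho\in(0,1)$. It stands in for a global goal, which is to finish about as fast
as any allocation that wastes little work. We consider both.

\section{Tracking the Conflict Ratio}
\label{sec:track}

Recurrence~A of~\cite{VP} can be written as $m_{t+1}=m_t+\rho m_t-k_t$.
Algorithm~\ref{alg} damps it by a gain $\eta\le1/4$. The number of available
processors is an integer $P\ge1$ or $P=\infty$, and $Q_t=\min(P,n_t)$.

\begin{algorithm}
\small
$y_1\leftarrow1$\;
\For{$t=1,2,\dots$ while tasks are pending}{
  round $\max(y_t,1)$ up or down to an integer $m_t$, at random and without bias\;
  launch $m_t$ tasks and observe the number $k_t$ of aborts\;
  $y'_t\leftarrow y_t+\eta(\rho m_t-k_t)$\;
  $y_{t+1}\leftarrow\min(y'_t,Q_{t+1})$\;
}
\caption{The damped recurrence}\label{alg}
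\end{algorithm}

Step $t$ is \emph{on target} if $|\bar r_{G_t}(y_t)-\rho|\le\eps$ or
$y_t\ge(1-\eps)Q_t$. In such a step $y_t\ge(1-\eps)m$ for every $m\le Q_t$ whose
conflict ratio is below $\rho-\eps$. The \emph{turnover}
$V_\tau=\sum_{t\le\tau}c_t/n_t$ measures how many times the work-set has been
consumed.

\begin{theorem}\label{thm:track}
Let $\rho,\eps\in(0,1)$ and $\eta=\eps^4/37$. Run Algorithm~\ref{alg} up to a
bounded stopping time $\tau$ on a $b$-local program that never has more than $n$
pending tasks. Then $\sum_{t\le\tau}k_t\le\rho\sum_{t\le\tau}m_t+1/\eta$ always,
and the expected number of steps that are not on target is at most
\[
\eps\E\tau+C\bigl(b^3\E V_\tau+\ln2n\bigr),
\]
where $C$ depends only on $\eps$.
\end{theorem}

The solution of $\bar r_{G_t}(y)=\rho$ can jump far in one step, since the curve
may be nearly flat. We therefore follow a potential, as is usual in stochastic
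approximation~\cite{RM}, and show that the potential cannot jump. For a graph $G$
with $s$ nodes and $Q=\min(P,s)$, put
\[
f_G(z)=\begin{cases}(\rho-\bar r_G(z))(1-z/Q)&0<z<Q,\\0&z\ge Q,\end{cases}
\qquad
\Phi(G,y)=\int_y^\infty f_G(z)\,\frac{dz}{z}.
\]

\begin{lemma}\label{lem:drift}
In a $b$-local program,
$|\Phi(G_{t+1},y)-\Phi(G_t,y)|\le17\sqrt{b^3c_t/n_t}$ for all $y\ge c_t/4$.
\end{lemma}
\begin{proof}
Let $G$ have $s$ nodes, and compare $f_G$ with $f_{G-v}$. For $z\le s-1$ the
conflict ratios differ by at most $2/s$, by Prop.~\ref{prop:stable}, and the
weights $\max(0,1-z/Q)$ by at most $1/s$. For $s-1<z<s$ we have $f_{G-v}=0$ and
$|f_G|\le1/s$. Both vanish for $z\ge s$. One change therefore moves $\Phi$ by at
most
\[
\frac3s\max\Bigl(0,\ln\frac sy\Bigr)\le3\min\Bigl(\frac1{\sqrt{sy}},\frac1y\Bigr).
\]
If $bc_t\le n_t/2$, then $s\ge n_t/2$ in all the changes, and their total effect
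is at most $9b\sqrt{c_t/n_t}$. Otherwise it is at most
$12b\le12b\sqrt{2bc_t/n_t}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:track}]
If $y_t\le1$, then $m_t=1$, $k_t=0$ and $y'_t>y_t$. If $y_t>1$, then $m_t\le2y_t$
and $y'_t\ge y_t/2$. By induction, in every step
\[
y_t,\,y'_t\ge1/2,\qquad m_t\le2y_t,\qquad y'_t\ge c_t/4 .
\]
The bound on aborts follows from
$0<y'_\tau\le1+\eta\sum_{t\le\tau}(\rho m_t-k_t)$.

Let $\xi=y'_t/y_t-1$, so $|\xi|\le2\eta\le1/2$. Given the past,
$\E\xi=\eta(\rho-\bar r_{G_t}(y_t))\max(1,1/y_t)$. As a function of $\ln y$, the
potential has derivative $-f_{G_t}$, which is bounded by $1$ and is $2$-Lipschitz
by Prop.~\ref{prop:mono}. Since $|\ln(1+\xi)-\xi|\le\xi^2$ and
$|\ln(1+\xi)|\le2|\xi|$,
\[
\Phi(G_t,y'_t)\le\Phi(G_t,y_t)-f_{G_t}(y_t)\,\xi+20\eta^2 .
\]
The conditional expectation of $f_{G_t}(y_t)\xi$ is non-negative, and it is at
least $\eta\eps^3$ if the step is not on target. Lemma~\ref{lem:drift} bounds the
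effect of replacing $G_t$ by $G_{t+1}$, and clipping $y'_t$ to $Q_{t+1}$ does not
change the potential. Also $|\Phi|\le\ln2n$ throughout. Summing, and using
$\sqrt u\le\eta^2+u/\eta^2$,
\[
\eta\eps^3\,\E[\text{steps not on target}]
\le2\ln2n+37\eta^2\E\tau+17b^3\eta^{-2}\E V_\tau .\qedhere
\]
\end{proof}

\begin{remark}
If $n_t\ge Cb^3P/\eps$ throughout, the bound is at most $2\eps\E\tau+C\ln2n$,
whatever the degrees and however the parallelism varies. On a static graph
$V_\tau\le1+\ln n$, and no condition on $P$ is needed.
\end{remark}

\subsection{Comparison with the Best Allocation}

Two allocations leave different graphs behind, so Thm.~\ref{thm:track} does not by
itself compare their running times. A comparison is possible as long as there are
many more pending tasks than the other allocation has aborts.

\begin{theorem}\label{thm:upper}
Let $G$ be a static graph with $n$ nodes. Suppose that some allocation with at
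most $P$ processors finishes in $T$ expected steps with at most $A$ expected
aborts, where $1\le A\le n$. Then Algorithm~\ref{alg}, with $\eps=\rho/2$ and
$\eta=\eps^4/37$, reduces the number of pending tasks to $O(A)$ within
$O(T\ln(2n/A)+\ln2n)$ expected steps. In particular it finishes in $O(T\ln2n+A)$
expected steps. The constants depend only on $\rho$.
\end{theorem}

The next lemma shows that every large subgraph tolerates many processors, whether
or not the given allocation ever reaches it.

\begin{lemma}\label{lem:subgraph}
Let $\alpha\in(0,1)$ and let $X$ be a set of $s\ge32A/\alpha^2$ nodes of $G$. If
$\bar r_{G[X]}(y)\ge\alpha$, then $y\ge\alpha s/(16T)$.
\end{lemma}
\begin{proof}
Run the given allocation. Let $X_t$ be the pending part of $X$, and let $M_t$ be
the number of its nodes launched in step $t$. Call the step \emph{early} if
$|X_t|>(1-\alpha/8)s$. In an early step Props.~\ref{prop:mono}
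and~\ref{prop:stable} give
$\bar r_{G[X_t]}(M)\ge\alpha-2\alpha/7\ge\alpha/2$ for $y\le M\le|X_t|$. Hence
$\bar k_{G[X_t]}(M)\ge\frac\alpha2(M-y)$ for all $0\le M\le|X_t|$.

By~\eqref{eq:chk}, enlarging the launched set cannot lower the expected number of
aborts. Given $M_t$, the launched part of $X_t$ is uniform. So, given the past, an
early step has $\E k_t\ge\frac\alpha2(\E M_t-y)$. The sum of $M_t$ over the early
steps is at least $\alpha s/8$. Therefore $A\ge\frac\alpha2(\alpha s/8-yT)$, which
implies the claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Put $\alpha=\rho/2$, and let $\tau$ be the number of steps of Algorithm~\ref{alg}
that start with $n_t\ge32A/\alpha^2$. Then $V_\tau\le1+\ln(n/A)$. If such a step
is on target, either Lemma~\ref{lem:subgraph} applies to $G_t$, or
$y_t\ge Q_t/2\ge n_t/(2T)$, because $PT\ge n$ and $T\ge1$. In both cases
$y_t\ge\alpha n_t/(16T)$. The expected number of steps on target is thus at most
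$(16T/\alpha)\E\sum_{t\le\tau}m_t/n_t$.

The recurrence says that $\eta(1-\rho)m_t=\eta c_t+y_t-y'_t$. Since
$y_{t+1}\le\min(y'_t,n_{t+1})$,
\[
\sum_{t\le\tau}\frac{y_t-y'_t}{n_t}
\le\frac{y_1}{n_1}+\sum_{t<\tau}y_{t+1}\Bigl(\frac1{n_{t+1}}-\frac1{n_t}\Bigr)
\le1+V_\tau .
\]
Hence $\sum_{t\le\tau}m_t/n_t=O(1+V_\tau)$. Adding the bound of
Thm.~\ref{thm:track} gives $\E\tau\le\frac12\E\tau+O(T\ln(2n/A)+\ln2n)$. Each
later step commits at least one of the $O(A)$ remaining tasks.
\end{proof}

\section{Defeating Every Controller}
\label{sec:lower}

Thm.~\ref{thm:upper} allows the last $O(A)$ tasks to be executed one at a time.
Our main theorem shows that no controller can guarantee much more.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C$ such that, for all large $n$,
there are integers $m^{(0)},m^{(1)}\ge n/(\ln n)^C$ with the following property.
For every controller, with unlimited processors, there are a static graph on $n$
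nodes and an $m\in\{m^{(0)},m^{(1)}\}$ such that
\begin{itemize}
\item[(a)] the constant allocation $m$ finishes in $(1+o(1))n/m$ expected steps,
  with $o(n)$ expected aborts;
\item[(b)] with probability at least $1/3$, the controller still has at least
  $n^{1-\eps}$ pending tasks after $n^{1-\eps}$ steps.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $\eps\in(0,1)$ and $C'>0$. No controller finishes all static graphs in
$O((T\ln2n)^{C'}A^{1-\eps})$ expected steps, with $T$ and $A$ as in
Thm.~\ref{thm:upper}. Moreover, for large $n$ there is a static graph on which
$n$ processors are slower in expectation than some smaller fixed number, by a
factor of at least $n^{1-\eps}$.
\end{corollary}
\begin{proof}
Use Thm.~\ref{thm:main} with $\eps/2$. For the second claim, apply it to the
controller that always launches every pending task.
\end{proof}

The graph has two \emph{hard parts} $H_0$ and $H_1$. Each has a proper coloring
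with few colors, but the greedy rule alone finds only tiny independent sets in it.
A \emph{guide} $U_i$ helps by blocking all colors of $H_i$ but one in a step.
However, $H_i$ is held back by a \emph{shield} $S_i$, and the guide may be
consumed before the shield is. With few processors $U_0$ outlives $S_0$, and with
many $U_1$ outlives $S_1$, but no allocation is likely to save both guides. One of
the hard parts has a spare guide, so only the other needs saving. The spare guide
is split into additive shares, as in secret sharing~\cite{Shamir}, so that the
controller cannot learn which part has it until a guide has been lost.

\subsection{The Worst-Case Graphs}

Fix $j=\lceil5/\eps\rceil$. Implicit constants may depend on $j$, and $n$ is
large. Put
\[
L=\lceil\ln n\rceil,\qquad q=L^3,\qquad a_1=q^{j+2},\qquad
a_{i+1}=a_i^3\ \ (1\le i\le7),\qquad T_0=\lceil n^{1-4/j}\rceil .
\]
All the $a_i$ are $L^{O(1)}$. Let $N$, $N'$ and $h$ be the largest multiples of
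$a_6$ not exceeding $n/a_8$, $n^{1-2/j}$ and $n^{1-3/j}$, respectively.

\begin{lemma}\label{lem:R}
There is a graph $R$ on $h$ nodes such that, for every set $F$ of at least $L^8$
nodes, all but at most $2L^8$ nodes have $(L^{-1}\pm L^{-3})|F|$ neighbors in $F$.
\end{lemma}
\begin{proof}
Include each edge independently with probability $1/L$. If $F$ fails, there is a
set $X$ of $L^8$ nodes that all deviate in the same direction. Their total number
of neighbors in $F$ is a sum of at most $|X||F|$ independent variables in $[0,2]$.
Its mean is within $|X|$ of $|X||F|/L$, so it deviates from its mean by at least
$|X||F|/(2L^3)$. By Hoeffding's inequality~\cite{Hoeffding} this has probability
at most $2e^{-L^2|F|/8}$. There are at most $n^{2|F|}$ pairs $(X,F)$ for each size
of $F$, and a union bound completes the proof.
\end{proof}

A \emph{clock} of type $(a,w)$ consists of $a$ \emph{classes} of equal size. Each
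class is a disjoint union of cliques of size $w$, and nodes in different classes
are adjacent. The classes are colored with $\ints_q$, each color being given to
$a/q$ of them. We use the following disjoint clocks.
\begin{center}
\begin{tabular}{llll}
\toprule
role & clock & nodes & type\\
\midrule
guide of $H_0$ & $U_0$ & $N$ & $(a_3,1)$\\
shield of $H_0$ & $S_0$ & $N$ & $(a_2,a_5)$\\
guide of $H_1$ & $U_1$ & $N$ & $(a_1,a_5)$\\
shield of $H_1$ & $S_1$ & $N$ & $(a_4,1)$\\
shares & $Z_1,\dots,Z_j$ & $N'$ each & $(a_6,1)$\\
gates & $\Gamma_1,\dots,\Gamma_j$ & $N$ each & $(a_4,1)$\\
\bottomrule
\end{tabular}
\end{center}
Fix a coloring $\chi$ of $R$ with $\ints_q$ that uses every color $h/q$ times.
Each of $H_0,H_1$ is a copy of $R$ with its monochromatic edges deleted. Every
node $v$ of $H_0\cup H_1$ has a \emph{label}
$z(v)=(z_1(v),\dots,z_j(v))\in\ints_q^j$. We add these edges:
\begin{itemize}
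\item each $v\in H_i$ is joined to all of $S_i$, and to the nodes of $U_i$ whose
  color is not $\chi(v)$;
\item each $v\in H_0\cup H_1$ is joined, for every $l$, to the nodes of $Z_l$
  whose color is not $z_l(v)$;
\item all of $Z_l$ is joined to all of $\Gamma_l$.
\end{itemize}
So far there are at most $(j+5)N$ nodes. Isolated \emph{padding} nodes bring the
total to $n$.

Only the labels are random. Draw a uniform bit $\beta$. Given $\beta$, the labels
are independent. On $H_\beta$ they are uniform, and on $H_{1-\beta}$ they are
uniform subject to
\begin{equation}\label{eq:share}
z_1(v)+\dots+z_j(v)=\chi(v).
\end{equation}
A \emph{cell} of $H_i$ is the set of its nodes with a given color and a given
label.

When we discuss a step, the name of a set denotes its pending part. We write
\[
p_t=\frac{m_t}{n_t},\qquad\sigma_t=\sum_{u\le t}p_u,\qquad
\sigma'_t=\sum_{u\le t}\min(p_u,1/a_5).
\]
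The \emph{age} of a clock after step $t$ is $\sigma_t$ if $w=1$, and $\sigma'_t$
if $w=a_5$. \emph{With high probability} (w.h.p.) means with probability
$1-O(n^{-2})$. The next three lemmas hold for all labels and all allocations.

\begin{lemma}\label{lem:wear}
W.h.p., for all $t\le T_0$, every clock of type $(a,w)$ has lost after step $t$ at
most a fraction $2\cdot\mathrm{age}/a+o(1/q)$ of its nodes.
\end{lemma}
\begin{proof}
Let $s$ be the initial size of a class. The number $X$ of its nodes launched in
step $t$ is hypergeometric with mean at most $p_ts$. Comparison with sampling with
replacement~\cite[Thm.~4]{Hoeffding} gives $\E2^X\le e^{p_ts}$, so
$\Pr[X\ge2p_ts+L^2]\le2^{-L^2}$. The commits of a clock in one step lie in a
single class, and there are at most $s/w$ of them. So w.h.p.\ no step commits more
than $2\min(p_t,1/w)s+L^2$ nodes of the clock. Finally $T_0L^2=o(N'/q)$.
\end{proof}

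\begin{lemma}\label{lem:class}
In step $t$, let $D$ be a non-empty class of a clock of type $(a,w)$, and let
$B\supseteq D$. If the first node of $B$ lies in $D$, let $Y$ be the number of
cliques of $D$ that contain a launched node. Otherwise let $Y=0$. Then
\[
\E Y\ge\frac{|D|^2}{2|B|}\min(p_t,1/w),
\]
and at least $Y$ nodes of $D$ commit, unless a neighbor of $D$ outside $B$ commits.
\end{lemma}
\begin{proof}
A clique $K$ of $D$ contains a launched node with probability at least
$1-e^{-p_t|K|}\ge\frac12|K|\min(p_t,1/w)$. Condition on the first node $u$ of $B$.
For $u\in K$ this probability becomes the probability that $B$ contains a launched
node. For all $u\notin K$ it has a common value, which is no larger. Conditioning
on $u\in D$ therefore does not decrease it, and the bound on $\E Y$ follows.

Suppose that $Y>0$ and that no neighbor of $D$ outside $B$ commits. Then $u$
commits. All nodes of $D$ have the same neighbors outside $D$, so none of these
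neighbors commits. Hence the first launched node of each clique of $D$ commits.
\end{proof}

We say that a step \emph{drains a set at rate $\gamma_t$} if, given the past and
$m_t$, it commits in expectation at least a fraction $\gamma_t$ of the set. The
rate must be determined before the permutation is drawn.

\begin{lemma}\label{lem:drain}
Suppose that the steps between two stopping times drain a set at rates $\gamma_t$.
The probability that $\sum\gamma_t\ge3L$ and the set is not empty afterwards is at
most $n^{-2}$.
\end{lemma}
\begin{proof}
The size of the set, multiplied by the exponential of the sum of the rates so far,
is a non-negative supermartingale that starts at most at $n$. Apply Markov's
inequality.
\end{proof}

\subsection{Analysis of the Constant Allocation}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
Let $m^{(0)}=\lfloor N/(2a_5)\rfloor$ and $m^{(1)}=N$. We prove (a) for
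$m=m^{(\beta)}$ and for every possible choice of labels. Since $p_t\ge m/n$, the
sum $\sigma$ reaches $a_7$ within $L^{O(1)}\le T_0$ steps, unless the run ends
sooner. So Lemma~\ref{lem:wear} covers all the steps considered below.

Call a clock \emph{fresh} if it has lost at most a fraction $1/(2q)$ of its nodes.
In a fresh clock every color retains at least a fraction $1/(2q)$ of the clock's
initial size. Let $a$ be the number of classes of $S_\beta$. The following hold
w.h.p.
\begin{itemize}
\item The padding is gone once $\sigma\ge3L$, because it is drained at rate $p_t$.
\item Every $Z_l$ is fresh while $\sigma\le a_5^2$, because $a_5^2/a_6=o(1/q)$.
\item $U_\beta$ is fresh while $\sigma\le a_1a^2$. For $\beta=0$ this follows from
  $a_1a_2^2/a_3=o(1/q)$. For $\beta=1$, we have $p_t\ge1/(j+5)$ once the padding
  is gone. There are at most $(j+5)a_1a_4^2\le a_5$ such steps, so the age of
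  $U_1$ is at most $3L+2=o(a_1/q)$.
\end{itemize}
We apply Lemma~\ref{lem:drain} to the run stopped at the first violation of these
facts. All the conclusions of the three stages below hold w.h.p.

\emph{Stage 1: $H_\beta$ is removed through its guide.} Consider a step that
starts with $\sigma<a_1a^2$. The set $B=H_\beta\cup S_\beta$ is a union of at most
$2a$ cells and classes. Suppose it is not empty, and let $D$ be the largest of
them.

Suppose that $D$ is a class. All its neighbors are in $B$. If $\beta=1$, then
$w=1$. If $\beta=0$, then $n_t\ge|U_0|\ge N/2$, so $p_t\le1/a_5$. In both cases
$\min(p_t,1/w)=p_t$, and by Lemma~\ref{lem:class} the step drains $B$ at rate
$p_t/(8a^2)$.

Suppose that $D$ is a cell, with color $x$ and label $z$. Imagine that all nodes
are launched, and consider these events:
\begin{enumerate}
\item[(i)] the first node of $B$ is in $D$;
\item[(ii)] the first node of $U_\beta$ has color $x$;
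\item[(iii)] for each $l$, the first node of $Z_l\cup\Gamma_l$ is in $\Gamma_l$ or
  is a node of $Z_l$ of color $z_l$;
\item[(iv)] the nodes in (ii) and (iii) precede all of $H_0\cup H_1$.
\end{enumerate}
The events (i)--(iii) concern disjoint sets, so together they have probability at
least $(2q)^{-j-1}/(2a)$. Event (iv) fails with probability
$O(h/N')=O(n^{-1/j})$. All four thus hold with probability at least
$(2q)^{-j-1}/(4a)$. In that case the nodes in (ii) and (iii) commit. They block
every neighbor of $D$ in $U_\beta$, in $H_\beta$ and in the $Z_l$. The first node
of $B$ then commits and blocks $S_\beta$, so all of $D$ commits. By
Prop.~\ref{prop:mono}, the actual step drains $B$ at rate
$p_t/(8a^2(2q)^{j+1})$.

This rate is valid in both cases, and $a_1\ge24L(2q)^{j+1}$. So $B$ is empty once
$\sigma\ge a_1a^2$. Meanwhile, as long as $|\Gamma_l|>N'$, Lemma~\ref{lem:class}
applied to $Z_l\cup\Gamma_l$ and the largest class of $\Gamma_l$ shows that
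$\Gamma_l$ is drained at rate $p_t/(4a_4^2)$. Hence, once $\sigma\ge a_5$, the set
$H_\beta$ is empty and $|\Gamma_l|\le N'$ for all $l$.

\emph{Stage 2: the other hard part is removed through the shares.} Let $i=1-\beta$
and consider a step that starts with $a_5\le\sigma<a_5^2$. Now let
$B=H_i\cup S_i\cup U_i$, and let $D$ be the largest of its at most $2a_4$ cells
and classes. If $D$ is a class, Lemma~\ref{lem:class} gives the rate
$p_t/(8a_4^2a_5)$.

If $D$ is a cell with label $z$, again imagine that all nodes are launched.
Require that the first node of $B$ be in $D$ and that, for each $l$, the first
node of $Z_l\cup\Gamma_l$ be a node of $Z_l$ of color $z_l$ that precedes
$H_0\cup H_1$. This has probability at least
\[
\frac{(4q)^{-j}}{2a_4}-O(n^{-1/j})\ge\frac1{4a_4a_5}.
\]
These $j$ nodes commit. They block the neighbors of $D$ in the $Z_l$, and all
nodes of $H_i$ whose label is not $z$. By~\eqref{eq:share}, the nodes of $H_i$
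with label $z$ are exactly those of $D$. The first node of $B$ commits and blocks
the neighbors of $D$ in $S_i\cup U_i$, so all of $D$ commits.
Prop.~\ref{prop:mono} again gives the rate $p_t/(8a_4^2a_5)$. Since
$a_5^2-a_5-1\ge24La_4^2a_5$, the set $B$ is empty once $\sigma\ge a_5^2$.

\emph{Stage 3: only clocks remain.} They have at most $(j+1)a_6$ classes in all.
Apply Lemma~\ref{lem:class} to the largest one, with $B$ the set of all pending
nodes. The rate is $p_t/(2(j+1)^2a_6^2a_5)$, so the run ends with
$\sigma\le a_7$.

The final value $\sigma^*$ never exceeds $n$, hence $\E\sigma^*\le a_7+1$. Padding
nodes do not abort, so the expected number of aborts is at most
$(j+5)N\E\sigma^*=O(na_7/a_8)=o(n)$. A step either launches $m$ nodes or has
$p_t=1$. The expected number of steps is therefore at most $(n+o(n))/m+a_7+1$,
which is $(1+o(1))n/m$ because $n/m\ge a_8$.
\end{proof}

\subsection{Analysis of an Arbitrary Controller}

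Fix a controller, and let $\theta_0=12La_3^2$ and $\theta_1=12La_1^2$. Let $\tau$
be the first step $t$ after which
\[
\sigma_t\ge\theta_0,\quad\text{or}\quad\sigma'_t\ge\theta_1,\quad\text{or}\quad
t=T_0,\quad\text{or a shield or gate has fewer than $N/2$ nodes.}
\]
Since $\theta_0=o(a_4)$ and $\theta_1=o(a_2)$, Lemma~\ref{lem:wear} shows that
w.h.p.\ the last condition does not hold at $\tau$. Put $I=0$ if
$\sigma_\tau\ge\theta_0$, and $I=1$ otherwise. We will see that $U_I$ is a guide
that the controller has used up, unless $\tau=T_0$. Two lemmas remain. One says
that $I$ is chosen blindly, and the other that losing the wrong guide is costly.

\begin{lemma}\label{lem:hide}
$\Pr[I=\beta]\ge1/2-o(1)$.
\end{lemma}
\begin{proof}
Say that gate $l$ is \emph{open} in a step if the first node of $Z_l\cup\Gamma_l$
lies in $Z_l$. If it is not open, no node of $Z_l$ commits, whatever the labels
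are, and the edges between $Z_l$ and the hard parts have no effect on the step.
Say that the digit $z_l(v)$ is \emph{read} when $v$ is launched while gate $l$ is
open. The history, and with it $\tau$ and $I$, is determined by the controller's
coins, the permutations and the digits read. Which digits a step reads depends
only on its permutation and on $m_t$.

Fix the labels and a node $v\in H_0\cup H_1$. In a step $t\le\tau$ each gate is
open with probability at most $\delta=2N'/N=n^{-2/j+o(1)}$. These events are
independent of each other and of whether $v$ is launched. Put $\theta=\theta_0+1$
and $\lambda=1/(\delta\theta)>1$. If $J_t$ is the number of distinct digits of $v$
read up to step $t$, then, given the past and $m_t$,
\[
\E\lambda^{J_t-J_{t-1}}\le1+p_t\bigl((1+1/\theta)^j-1\bigr)\le\exp(2^jp_t/\theta).
\]
So $\lambda^{J_t}\exp(-2^j\sigma_t/\theta)$ is a supermartingale up to $\tau$. As
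$\sigma_\tau\le\theta$,
\[
\Pr[J_\tau=j]\le e^{2^j}(\delta\theta)^j=n^{-2+o(1)} .
\]
With probability $1-o(1)$, then, no label has been read completely by step $\tau$.

Consider a second experiment in which the labels of both hard parts are uniform.
There $I$ is independent of $\beta$. In both experiments, draw each digit when it
is first read. Any $j-1$ digits of a label are independent and uniform, even
under~\eqref{eq:share}. The experiments can thus be coupled to agree until some
label is read completely, and the lemma follows.
\end{proof}

The use of a planted coloring to mislead the greedy rule goes back to
Ku\v{c}era~\cite{Kucera}. We need a version that tolerates arbitrary earlier
deletions and interference from the clocks. Let $\bar h=h/q^{j+1}$.

\begin{lemma}\label{lem:hard}
Suppose that $U_i$ is empty and that each of the $q^{j+1}$ cells of $H_i$ has
between $\bar h/2$ and $2\bar h$ pending nodes. Then one step commits $L^{O(1)}$
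nodes of $H_i$ in expectation.
\end{lemma}
\begin{proof}
Launching more nodes only adds commits, so assume that all are launched. The step
can then be generated by repeatedly committing a uniformly random \emph{free}
node, that is, one that has not committed and has no committed neighbor. Call a
commit in $H_i$ a \emph{pick}. Outside $H_i$, only commits in $S_i$ and in the
$Z_l$ block nodes of $H_i$. Such a commit blocks all cells with certain labels,
regardless of color, and leaves the other cells untouched. Call a cell \emph{live}
if it has not been blocked in this way.

A pick is \emph{typical} if, for the free part $F$ of every live cell, it has
$(L^{-1}\pm L^{-3})|F|$ neighbors in $F$ in the graph $R$. Let
$s_u=\bar h(1-1/L)^u$. We follow the process until, after $u$ picks, (1)
$s_u<3L^8$, or (2) the last pick was not typical, or (3) some color has been
picked $L$ times, or no free node of $H_i$ remains. This takes at most $L^2$
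picks.

Unless (2) or (3) has occurred, every live cell has between $s_u/3$ and $6s_u$
free nodes. This follows by induction. A typical pick multiplies the size of a
live cell of another color by $(1-1/L)(1\pm2L^{-3})$. It removes at most one node
from a live cell of its own color, and so multiplies that size by a factor in
$[1-1/L,1]$. For each cell the second case happens fewer than $L$ times. The ratio
of its size to $s_u$ therefore stays between $1/2-o(1)$ and $2e+o(1)$.

Each pick is uniform among the free nodes of $H_i$, so it has a given color with
probability at most $18/q$. Hence (3) has probability at most
$q\binom{L^2}{L}(18/q)^L\le q(18/L)^L\le1/n$, and it contributes at most $1$ to
the expectation. Before each pick all live cells have at least $L^8$ free nodes,
so by Lemma~\ref{lem:R} at most $2L^8q^{j+1}$ choices are not typical. If $f$
nodes of $H_i$ are free, the pick causes (2) with probability at most
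$2L^8q^{j+1}/f$, and at most $f$ nodes of $H_i$ commit from then on. So (2)
contributes at most $2L^{10}q^{j+1}$ in all. If only (1) occurs, at most
$18L^8q^{j+1}$ free nodes remain in $H_i$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
In a step $t\le\tau$, let $\mathcal S$ be the event that the first node of
$H_\beta\cup S_\beta$ lies in $S_\beta$. It fails with probability at most $2h/N$,
and when it holds no node of $H_\beta$ commits. This has two consequences.

First, the guide is consumed. Let $(a,w)$ be the type of $U_\beta$, and apply
Lemma~\ref{lem:class} to $B=U_\beta$ and its largest class. The variable $Y$ is
independent of $\mathcal S$, and all neighbors of $U_\beta$ outside it lie in
$H_\beta$. So the step drains $U_\beta$ at rate $\min(p_t,1/w)/(4a^2)$. By
Lemma~\ref{lem:drain}, w.h.p.\ either $U_\beta$ is empty after step $\tau$ or its
age is less than $12La^2=\theta_\beta$.

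Second, the hard part is preserved. Given that $\mathcal S$ fails, the expected
number of launched nodes of $H_\beta$ is at most $1+p_th$. The expected number of
commits in $H_\beta$ up to step $\tau$ is therefore at most
\[
\frac{2h}{N}\bigl(T_0+(\theta_0+1)h\bigr)=o(\bar h).
\]
By Lemma~\ref{lem:hard}, the steps $t\le T_0$ that start with its hypotheses
satisfied for $i=\beta$ commit $T_0L^{O(1)}=o(\bar h)$ nodes of $H_\beta$ in
expectation. With probability $1-o(1)$ both counts are below $\bar h/8$. Also,
with probability $1-o(1)$, every cell of $H_\beta$ starts with
$(1\pm\frac14)\bar h$ nodes, since its size is binomial with mean
$\bar h=n^{\Omega(1)}$.

By Lemma~\ref{lem:hide}, with probability at least $1/2-o(1)$ all these events
hold, no shield or gate has fallen below $N/2$ at step $\tau$, and $I=\beta$. If
then $\tau=T_0$, the shields still have $N/2$ nodes each after $T_0$ steps. If
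$\tau<T_0$, then $I=\beta$ implies that the age of $U_\beta$ has reached
$\theta_\beta$, so $U_\beta$ is empty. By induction on the steps, no cell of
$H_\beta$ loses $\bar h/4$ nodes, and the hypotheses of Lemma~\ref{lem:hard}
persist through step $T_0$. At least $h/2$ nodes are then pending.

Both $T_0$ and $h/2$ exceed $n^{1-\eps}$. By averaging, some fixed $\beta$ and
fixed labels satisfy (b). Part (a) holds for the same graph.
\end{proof}

\section{Allocating Processors to Ordered Tasks}
\label{sec:ordered}

Now let the tasks be the nodes $1,\dots,n$ of a static graph, and require
conflicting tasks to commit in increasing order. A step launches the $m_t$
smallest pending nodes. A launched node commits if it has no smaller neighbor
pending at the start of the step, and otherwise it aborts. This is the scheme of
deterministic reservations~\cite{BFGS} with fixed conflicts. For a random order
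and a related relaxed scheduler, the wasted work has been bounded in terms of the
average degree~\cite{Alistarh}. Here both the graph and the order are arbitrary.

\begin{theorem}\label{thm:ordered}
Suppose that some sequence $m_1,m_2,\dots$ executes an ordered static graph in $T$
steps with $W$ launches in total. Then, for every $m\ge1$, the constant allocation
$m$ executes the graph, and each of its induced subgraphs, in at most $T+W/m$
steps.
\end{theorem}

The given execution enters the proof only through the following lemma.

\begin{lemma}\label{lem:path}
There are integers $0\le d_1\le\dots\le d_n$, and positive integers $w_v$ with sum
$W$, such that every increasing path with $\ell\ge1$ nodes from $u$ to $v$
satisfies $\ell\le d_v-d_u+w_v$ and $\ell\le T-d_u$.
\end{lemma}
\begin{proof}
Let $w_v$ count the steps that launch $v$, and let $d_v$ count the steps that
launch only nodes smaller than $v$. The nodes of the path commit in $\ell$
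distinct steps, none of which is counted by $d_u$. At the start of each of them
$v$ is pending, so each either is counted by $d_v$ or launches $v$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ordered}]
The inequalities of Lemma~\ref{lem:path} pass to induced subgraphs, with
$\sum w_v\le W$, so we may renumber the nodes of the subgraph as $1,\dots,n$.
Under the constant allocation, let $v$ be first launched in step $s_v$ and commit
in step $e_v$. It is launched in every step in between. If $e_v>s_v$, some smaller
neighbor of $v$ commits in step $e_v-1$. Tracing back, $e_v=s_u+\ell-1$ for some
increasing path with $\ell$ nodes from some $u$ to $v$.

Define the \emph{lag} $\lambda_v=\max_{u\le v}(s_u-d_u)$, and let
$x_v=d_v+\lambda_v\ge s_v$. Both are non-decreasing in $v$, and $\lambda_1\le1$.
Lemma~\ref{lem:path} gives
\[
e_v<x_v+w_v\qquad\text{and}\qquad e_v\le\lambda_n+T-1 .
\]
Suppose that $\lambda_v>\lambda_{v-1}$. Then $x_v=s_v$. Mark the steps $t$ with
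$x_{v-1}\le t<x_v$. There are at least $\lambda_v-\lambda_{v-1}$ of them, and
different $v$ mark different steps. Such a step does not reach $v$, so it launches
$m$ nodes $u<v$, each with $x_u\le t\le e_u<x_u+w_u$. A node $u$ is thus launched
in at most $w_u$ marked steps. Hence $m(\lambda_n-\lambda_1)\le W$, and
$e_v\le T+W/m$ for all $v$.
\end{proof}

\begin{corollary}\label{cor:ordered}
For ordered static graphs there is a controller that, given a budget $W\ge n$,
finishes in at most $8T$ steps with $O(W\log2T)$ launches, where $T$ is the least
number of steps attainable with at most $W$ launches.
\end{corollary}
\begin{proof}
In phase $i=0,1,\dots$, run the constant allocation $\lceil W/2^i\rceil$ for
$2^{i+1}$ steps. By Thm.~\ref{thm:ordered}, applied to the pending subgraph, the
run ends by phase $\lceil\log_2T\rceil$. Each phase makes at most
$2W+2^{i+1}=O(W)$ launches, because $T\le W$.
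\end{proof}

Thm.~\ref{thm:main} shows that the analogue of Cor.~\ref{cor:ordered} for
unordered tasks fails already for an expected budget of $2n$, even if the
controller may exceed the budget by any amount.

\section{Conclusions and Future Work}

The local and the global goals of processor allocation behave very differently.
For $b$-local programs with large work-sets, a damped recurrence meets the local
goal of Versaci and Pingali. On static graphs it also keeps pace, up to
logarithmic terms, with every allocation that has $A$ expected aborts, until
$O(A)$ tasks are left. For the complete execution, every controller loses a factor
$n^{1-\eps}$ on some graph, although one bit of advice would suffice on our
examples. With static conflicts, a prescribed commit order removes this
obstruction.

The graphs of Thm.~\ref{thm:main} have very large degrees, and we have not tried
to make the constants in any of the theorems small. It would be useful to know the
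best competitive ratio as a function of the number of data items that a task may
touch. We have not determined whether the logarithmic factors in
Thm.~\ref{thm:upper} and Cor.~\ref{cor:ordered} are necessary. Ordered programs
that create new tasks, such as discrete event simulations, are not covered by
Section~\ref{sec:ordered} and remain open.

\end{document}
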